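# The Precision of Local Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A strictly positive Markov field is determined by its clique marginals. We ask how many significant bits of these marginals are needed, in the worst case, to update beliefs with one finding. For a triangulated graph with $m$ cliques, $\log m+O(1)$ bits suffice. We show that $\Omega(nq^2)$ bits are needed if the graph has a chordless cycle of length $n\ge4$ and the variables may have $q$ states, where $q$ is at least an absolute constant. For any graph, $O(N\log 2m)$ bits suffice, where $N$ is the total size of the clique tables. The order is therefore exactly $q^2$ for every fixed triangle-free graph with a cycle. For the same range of $q$, iterative proportional fitting on a cycle can need $2^{\Omega(nq^2)}$ steps to reach a constant Kullback–Leibler error.

## 1 INTRODUCTION

Jensen and Jensen (1994) formulate belief updating in terms of a *local representation*, which consists of

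- an undirected graph $G$ whose nodes are discrete variables;
- for each clique $U$ of $G$, the marginal $P(U)$ of a joint distribution $P$.

Their *propagation task* is to

- replace one of the marginals, for instance by entering a finding;
- compute the resulting marginals of all the cliques.

They argue that any local algorithm for this task conceals a triangulation of $G$.

Their formulation raises a question that comes before any choice of algorithm. If $P$ is positive and factorizes over $G$, the marginals determine $P$, and hence the answer. But stored tables have finite precision. *How many bits of the marginals does the answer depend on?*

For a triangulated graph, the number is logarithmic in the number of cliques and independent of the number of states. We show that a single chordless cycle destroys this property. On a cycle of $n\ge4$ variables with a sufficiently large number $q$ of states, there are two fields such that

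- all their clique marginals agree to $\Omega(nq^2)$ significant bits;
- the same finding, of probability at least $1/100$ in both fields, gives a certain state probability at least $0.99$ in one and at most $0.01$ in the other.

So the number of bits needed *per entry* is at least proportional to the number of entries in the whole representation. This is a reason for triangulating which applies to every algorithm working from the marginals, whether local or not.

In Section 2 we prove the upper bounds, and in Section 3 we construct the two fields. In the last section we use the construction to show that iterative fitting can take exponential time.

## 2 SUFFICIENT PRECISION

Cliques are maximal complete sets. The graph $G$ has $m$ cliques, and their tables have $N$ entries in total. A *Markov field* is a strictly positive distribution which is a product of potentials on the cliques. A *finding* is a configuration of a complete set of variables. We write $\|\cdot\|$ for the $\ell_1$-norm and $\log$ for the logarithm to base 2.

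**Definition 1** Two fields $P,Q$ on the same states *agree to $b$ bits* if, for every configuration $u$ of every clique, both $P(u)/Q(u)$ and $Q(u)/P(u)$ are at most $1+2^{-b}$.

**Definition 2** The *precision* $\beta(G,q)$ is the least integer $b\ge0$ with the following property. Let $P,Q$ be Markov fields for $G$, with at most $q$ states per variable, which agree to $b$ bits. Let $e$ be a finding of probability at least $1/100$ under both. Then $P(U\mid e)$ and $Q(U\mid e)$ are within total variation distance $1/2$ for every clique $U$.

Thus, from tables only known to be accurate to $b<\beta(G,q)$ bits, no algorithm can guarantee an error of at most $1/4$.

For any event $B$ we have

$$P(B\mid e)-Q(B\mid e)=\frac1{P(e)}\sum_{x\in e}\bigl(P(x)-Q(x)\bigr)\bigl(1_B(x)-Q(B\mid e)\bigr).$$

To bound $\beta$ from above, it is therefore enough to ensure $\|P-Q\|\le1/200$.

**Observation 1** If $G$ is triangulated, then $\beta(G,q)\le\log m+11$.

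Indeed, $P$ is the product of its $m$ clique marginals divided by the $m-1$ separator marginals of a junction tree (Lauritzen, 1996). Agreement to $b=\lceil\log 800m\rceil$ bits gives

$$\|P-Q\|\le(1+2^{-b})^{2m}-1\le4m2^{-b}\le1/200 .$$

**Theorem 1** *For any graph $G$, if $P$ and $Q$ are Markov fields or limits of Markov fields, then*

$$\|P-Q\|\le N m^{N/2}\sum_U\|P(U)-Q(U)\| .$$

*Hence $\beta(G,q)\le\frac12N\log m+\log(Nm)+9$, where $N$ is computed with $q$ states per variable.*

The proof combines two classical facts about a real matrix $\mathbf A$ with $\rho$ linearly independent rows.

- The map $\theta\mapsto\mathbf A\exp(\mathbf A^{T}\theta)$ is a smooth bijection from $\mathbb R^\rho$ onto $\{\mathbf Ax: x>0\}$, with a smooth inverse (Birch, 1963).
- For a positive diagonal matrix $\mathbf D$, the vector $\mathbf D\mathbf A^T(\mathbf A\mathbf D\mathbf A^T)^{-1}v$ is a convex combination of basic solutions of $\mathbf Ax=v$. These are the vectors $\mathbf B^{-1}v$, padded with zeros, where $\mathbf B$ is a nonsingular $\rho\times\rho$ submatrix. This follows from the Cauchy–Binet formula; see (Ben-Tal and Teboulle, 1990).

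*Proof of Theorem 1:* By continuity we may assume that $P$ and $Q$ are positive. Take the 0/1 matrix which maps a distribution to its clique marginals, and let $\mathbf A$ consist of $\rho\le N$ of its rows forming a basis of the row space. This space contains the constants, and the Markov fields are the distributions of the form $\exp(\mathbf A^T\theta)$.

Put $v=\mathbf A(Q-P)$. By the first fact, there is a smooth path of Markov fields $P_t$ from $P$ to $Q$ with $\mathbf AP_t=\mathbf AP+tv$. Differentiation gives

$$\dot P_t=\mathbf D\mathbf A^T(\mathbf A\mathbf D\mathbf A^T)^{-1}v,\qquad \mathbf D=\operatorname{diag}(P_t).$$

Each column of $\mathbf A$ has at most $m$ ones. By Cramer's rule and Hadamard's inequality, the entries of any $\mathbf B^{-1}$ have absolute value at most $m^{\rho/2}$. The second fact now gives $\|\dot P_t\|\le\rho m^{\rho/2}\|v\|$, and integration gives the inequality.

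Finally, agreement to $b$ bits implies $\|P(U)-Q(U)\|\le2^{-b}$ for each clique, which yields the bound on $\beta$. ∎

## 3 THE COST OF A CHORDLESS CYCLE

Several stability results are known. Daskalakis and Pan (2017) bound the distance between two Bayesian networks on the same graph by distances between small marginals. Ding et al. (2021) treat Markov fields by pairing differences of marginals with differences of log-potentials. Straszak and Vishnoi (2019) prove polynomial stability of maximum entropy distributions when the underlying polytope is described by inequalities with polynomially bounded integer coefficients.

In the opposite direction, De Loera and Onn (2006) encode arbitrary linear programs in three-way tables with prescribed margins. Franks and Reichenbach (2021) show that scaling a given $q\times q\times q$ array can require parameters of size $2^{\Omega(q)}$ when the permitted error is exponentially small. These are the closest negative results known to us. The next theorem applies to every non-triangulated graph, concerns a constant error, and reaches the exponent $q^2$.

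**Theorem 2** *Let $G$ contain a chordless cycle $A_1,\dots,A_n$ with $n\ge4$. Let $q\ge16000$, and put*

$$p=\lfloor q/16000\rfloor,\qquad L=(n-3)p^2 .$$

*Give the variables of the cycle $q$ states, and the other variables one state. There are Markov fields $P,Q$, a finding $e$, and a state $a$ of $A_1$ such that*

1. *corresponding entries of the clique marginals differ by a factor of at most $1+2^{21}L2^{-L}$;*
2. *$P(e),Q(e)\ge1/100$;*
3. *$P(A_1=a\mid e)\ge0.99$ and $Q(A_1=a\mid e)\le0.01$.*

*Hence $\beta(G,q)>L-\log L-21$. In particular, there is an absolute constant $c>0$ such that $\beta(G,q)\ge cnq^2$ whenever $q\ge160000$.*

Each clique of $G$ meets the cycle in at most one link, and each link lies in a clique. We may therefore assume that $G$ is the cycle.

The construction has two parts. First we build a system of three variables in which a discrepancy is halved $L$ times. Then we pack this system, which has about $L$ states per variable, into a cycle with only $q$ states per variable.

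Halving by means of Möbius bands is a standard topological device; Newman (2019), for example, uses repeated doubling to obtain large torsion. The use of a square to exclude unwanted configurations is in the spirit of Behrend (1946).

### Three variables

**Example 1** Take vertices $r_i,t_i$ with indices modulo 3 and $s_i$ with indices modulo 6. Form the oriented triangles

$$[r_i,r_{i+1},s_i],\quad[s_i,r_{i+1},s_{i+1}]\qquad(0\le i<6),$$

$$[s_{2i},s_{2i+1},t_i],\quad[s_{2i+1},s_{2i+2},t_i],\quad[t_i,s_{2i+2},t_{i+1}]\qquad(0\le i<3).$$

They make up a Möbius band with 12 vertices, 33 edges and 21 triangles. Let $r,s,t$ denote the three oriented circles. The first twelve triangles have total boundary $2r-s$, and the last nine have total boundary $s-t$. So the sum of all the triangles has boundary $2r-t$.

Each edge of $t$ lies in one triangle. Each edge outside $r$ and $t$ lies in two, and these edges connect all the triangles.

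Take $L$ copies $K_1,\dots,K_L$ of the band, and identify the circle $t$ of each copy with the circle $r$ of the next. Fill the circle $r$ of $K_1$ with one further triangle, the *cap* $[r_0,r_1,r_2]$. Writing $K_\lambda$ also for the sum of its triangles, put

$$\nu=\text{cap}-\sum_{\lambda=1}^L2^{-\lambda}K_\lambda .$$

The boundary telescopes, leaving $2^{-L}$ times the last circle.

A *flag* is a triple $\sigma_1\subset\sigma_2\subset\sigma_3$ consisting of a vertex, an edge and a triangle. It corresponds to an ordering $(v,v',v'')$ of the vertices of the triangle. We regard $\nu$ as a function on flags, whose value is the coefficient of the oriented triangle $[v,v',v'']$. There are at most $132L$ flags, and $\nu$ is nonzero on all of them.

**Lemma 1** *(a) The marginals of $\nu$ on $(\sigma_1,\sigma_3)$ and on $(\sigma_2,\sigma_3)$ vanish. The marginal on $(\sigma_1,\sigma_2)$ has three entries $2^{-L}$, three entries $-2^{-L}$, and no other nonzero entries.*

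*(b) A real function on flags whose three pair marginals vanish is zero.*

*Proof:* The marginal on $(\sigma_2,\sigma_3)$ vanishes exactly when the function changes sign under exchange of $v$ and $v'$. The marginal on $(\sigma_1,\sigma_3)$ vanishes exactly when it changes sign under exchange of $v'$ and $v''$. So both vanish exactly when the function represents a linear combination of oriented triangles. In that case the marginal on $(\sigma_1,\sigma_2)$ lists the coefficients of the oriented edges in the boundary. This proves (a).

For (b), consider a combination with zero boundary. The triangles along the last circle have coefficient zero. This spreads through $K_L$ across the edges lying in two triangles. Repeat the argument for $K_{L-1},\dots,K_1$ and the cap. ∎

The positive and negative parts of $\nu$ have the same mass $Z=3\bigl(1+21(1-2^{-L})\bigr)$, and $3\le Z<66$. Dividing them by $Z$ gives distributions $P^+$ and $P^-$ on the flags, with disjoint supports.

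### Packing into the cycle

The *level* of a simplex is the least $\lambda$ for which it belongs to $K_\lambda$; the cap has level 1. Along a flag, the levels are nondecreasing and differ by at most one in total.

List the $L$ points of $\{1,\dots,n-3\}\times\{1,\dots,p\}^2$ so that the first coordinate never decreases and consecutive points differ by a unit vector. This is done by traversing the layers alternately forwards and backwards along a snake path. A simplex $\sigma$ of level $\lambda$ is assigned the $\lambda$th point, written $(j(\sigma),z(\sigma))$ with $z(\sigma)\in\mathbb Z^2$.

We use the linear forms

$$h_1(z)=z_1,\qquad h_2(z)=z_2,\qquad h_3(z)=-z_1-z_2 .$$

Their sum is zero, any two of them determine $z$, and each has absolute value at most 1 on the unit vectors.

The *label* of a simplex $\sigma$ with $d$ vertices consists of

- the integer $h_d(z(\sigma))$, which we call its *value*;
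- the residues $z(\sigma)\bmod4$ and $j(\sigma)\bmod3$;
- a serial number, at most 33, distinguishing $\sigma$ among the simplices of its level and dimension.

A state of a variable consists of one of five *roles* and a label. This takes at most $5\cdot2p\cdot16\cdot3\cdot33\le q$ states. Any remaining states are unused.

For a flag $F$, put $j_d=j(\sigma_d)$, and define a configuration $x(F)$ of the cycle as follows.

| Variables | Role | Label of |
|---|---|---|
| $A_i$ for $i\le j_1$ | head | $\sigma_3$ |
| $A_{j_1+1}$ | vertex | $\sigma_1$ |
| $A_{j_1+2}$, only if $j_2=j_1+1$ | relay | $\sigma_2$ |
| $A_{j_2+2}$ | edge | $\sigma_2$ |
| $A_i$ for $i\ge j_2+3$ | tail | $\sigma_3$ |

Note that $A_1$ is always a head and $A_n$ is always a tail. Three of the links are called *joints*:

- the link entering the vertex variable, which *shows* $(\sigma_1,\sigma_3)$;
- the link leaving the vertex variable, which shows $(\sigma_1,\sigma_2)$;
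- the link leaving the edge variable, which shows $(\sigma_2,\sigma_3)$.

**Lemma 2** *(a) Fix a link and a pair $u$ of states. Whether $x(F)$ equals $u$ on this link depends on only one of the three pairs of simplices in $F$.*

*(b) The position and the states of a joint are determined by the pair it shows, and they determine that pair.*

*Proof:* (a) We go through the roles that can occur in $u$. For head–head and head–vertex, the condition involves only $(\sigma_1,\sigma_3)$. For vertex–relay, vertex–edge and relay–edge, it involves only $(\sigma_1,\sigma_2)$. For edge–tail, tail–tail and tail–head, it involves only $(\sigma_2,\sigma_3)$.

(b) The first assertion is read from the table. Conversely, the position of a joint gives $j$ for the smaller simplex. For the larger one, $j$ is the same or one more, and its residue decides which.

Let the simplices be $\sigma_d,\sigma_{d'}$, with values $a_d,a_{d'}$. Then $h_d(z(\sigma_d))=a_d$. The integer $h_{d'}(z(\sigma_d))$ is within 1 of $a_{d'}$ and is known modulo 4, so it is determined too. This gives $z(\sigma_d)$, hence the level, and the serial number then gives $\sigma_d$. The same applies to $\sigma_{d'}$. ∎

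By Lemmas 1(b) and 2(b), a real function on flags is determined by the link marginals of its image under $x$. In particular $x$ is injective. We identify the flags with their image $T$, and regard $P^\pm$ as distributions on the cycle.

By Lemmas 1(a) and 2(a), for every link $U$ and every configuration $u$ of it,

$$|P^+(u)-P^-(u)|\le2^{-L},\qquad\|P^+(U)-P^-(U)\|\le2^{1-L}.\tag{1}$$

Call a pair of states on a link *admissible* if it occurs there in some member of $T$. Since a label does not determine its simplex, admissible pairs may combine into configurations outside $T$. The main step is to exclude these by potentials on the links.

**Lemma 3** *There is a sum $E$ of functions on the links which is zero on $T$ and positive elsewhere.*

*Proof:* Consider an admissible pair on a joint. By Lemma 2(b) it determines two simplices $\sigma_d,\sigma_{d'}$, where $d<d'$. Put

$$w=z(\sigma_d)-z(\sigma_{d'}),\qquad c_{dd'}=-h_d(w)\,h_{d'}(w).$$

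Since $w$ is zero or a unit vector, $c_{dd'}\in\{0,1\}$. With $a_1,a_2,a_3$ denoting the values, assign to the three kinds of joints the numbers

$$a_1^2+2a_1a_2-c_{12},\qquad a_2^2+2a_2a_3-c_{23},\qquad a_3^2+2a_1a_3-c_{13}.$$

Assign zero to all other admissible pairs. To inadmissible pairs assign a constant so large that $E>0$ whenever one of them occurs.

Now let all links of a configuration be admissible. Its roles must then form a sequence of one or more heads, a vertex, possibly a relay, an edge, and one or more tails. All heads and tails have the same label, and a relay has the label of the edge variable. So there is one joint of each kind, there are three well-defined values, and

$$E=S^2-c_{12}-c_{13}-c_{23},\qquad S=a_1+a_2+a_3 .$$

Suppose first that the configuration belongs to $T$. If the three points $z(\sigma_d)$ coincide, then $S$ and all the $c_{dd'}$ vanish. Otherwise one point, say $z(\sigma_k)$, differs by a unit vector $w$ from the other two, which coincide. Then $S=h_k(w)$, and

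$$c_{12}+c_{13}+c_{23}=-h_k(w)\sum_{d\ne k}h_d(w)=h_k(w)^2 .$$

In both cases $E=0$.

If $|S|\ge2$, then $E\ge1$. It remains to show that $|S|\le1$ forces the configuration into $T$.

Each joint determines a pair of incident simplices. For each $d$ we thus get two candidates $\sigma,\sigma'$ for $\sigma_d$, and they have the same label. Let the vertex variable be $A_{j+1}$. All candidates have first coordinate in $\{j,j+1,j+2\}$, so the residues modulo 3 give $j(\sigma)=j(\sigma')$.

Let $\sigma$ come from the joint with indices $\{d,d'\}$, and $\sigma'$ from the joint with indices $\{d,d''\}$. Both have value $a_d$. The number $h_{d'}(z(\sigma))$ is within 1 of $a_{d'}$. The number

$$h_{d'}(z(\sigma'))=-a_d-h_{d''}(z(\sigma'))$$

is within 1 of $-a_d-a_{d''}=a_{d'}-S$. These two numbers therefore differ by at most 3. They are congruent modulo 4, so they are equal, and $z(\sigma)=z(\sigma')$.

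The candidates now have the same level and serial number, so $\sigma=\sigma'$. The three resulting simplices are pairwise incident and form a flag $F$. The positions of the joints and the labels show that the configuration is $x(F)$. ∎

**Lemma 4** *Every distribution on $T$ is a limit of Markov fields, and it is the only distribution with its link marginals.*

*Proof:* We saw that the vectors of link indicators of the members of $T$ are linearly independent. Hence every real function on $T$ is the restriction of a sum of link functions.

Let $R$ be a distribution which is positive on $T$ and zero elsewhere. Choose such a sum $g$ with $g=\ln R$ on $T$. By Lemma 3, the Markov fields proportional to $\exp(g-\tau E)$ tend to $R$ as $\tau\to\infty$. The other distributions on $T$ are limits of these.

Any distribution with the same link marginals as one on $T$ gives $E$ expectation zero. It is therefore carried by $T$, where linear independence gives uniqueness. ∎

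*Proof of Theorem 2:* Let $W$ be uniform on $T$, let $\eta=10^{-4}$, and put

$$\tilde P^\pm=(1-\eta)P^\pm+\eta W .$$

Their link marginals vanish on inadmissible pairs and are at least $\eta/(132L)$ on admissible ones. By (1), corresponding nonzero entries differ by a factor of at most $1+2^{21}L2^{-L}$.

Let $e$ be the configuration of $\{A_2,A_3\}$ which shows the vertex $r_0$ and the edge $\{r_0,r_1\}$ of the cap. By Lemma 2(b), exactly three flags agree with $e$. One lies in the cap and has $\nu=1$. The other two lie in $K_1$ and have $\nu=-1/2$. Thus $P^\pm(e)=1/Z$.

Let $a$ be the head state with the label of the cap. The three triangles have different serial numbers. So, given $e$, the event $A_1=a$ has probability 1 under $P^+$ and probability 0 under $P^-$. It follows that $\tilde P^\pm(e)>1/67$, and that mixing with $W$ changes the two conditional probabilities by less than $67\eta<0.01$.

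It remains to obtain strictly positive fields. Mix each of $\tilde P^\pm$ with the uniform distribution on all configurations, giving the latter weight $\zeta>0$. By Birch's theorem, there are Markov fields $P,Q$ with the same link marginals as the two mixtures. These marginals satisfy assertion 1.

By Lemma 4 and Theorem 1, $P\to\tilde P^+$ and $Q\to\tilde P^-$ as $\zeta\to0$. So assertions 2 and 3 hold for small $\zeta$.

The bound on $\beta$ follows from Definition 2. For $p\ge10$ it is at least $L/2$, which is $\Omega(nq^2)$. ∎

**Corollary 1** *(a) The precision $\beta(G,q)$ is bounded in $q$ if and only if $G$ is triangulated.*

*(b) For every fixed triangle-free graph containing a cycle, $\beta(G,q)=\Theta(q^2)$.*

*(c) For the cycle of length $n\ge4$ and $q\ge160000$, the precision is $\Omega(nq^2)$ and $O(nq^2\log n)$.*

*(d) Replace each variable of the four-cycle by $s$ mutually adjacent binary variables, joining neighbouring groups completely. As $s\to\infty$, the resulting graph has precision $\beta(G,2)=\Theta(4^s)=\Theta(N)$.*

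*Proof:* Combine Observation 1 with Theorems 1 and 2. In (b), a shortest cycle is chordless and $N=O(q^2)$. In (d), regard each group as one variable with $2^s$ states. ∎

**Remark 1** *Suppose that all entries are stored to the same precision. For large $q$, the tables of the cycle then need $\Omega(n^2q^4)$ significant bits in total. The tables of a triangulation need only $O(nq^3\log n)$. Adding the fill-in links reduces the total.*

## 4 ITERATIVE FITTING

The usual way of recovering a field from its marginals is *iterative proportional fitting*. It starts from the uniform distribution $R_0$ and visits the cliques in a fixed cyclic order. At clique $U$ it puts

$$R_k=R_{k-1}\,M(U)/R_{k-1}(U),$$

where $M(U)$ is the prescribed marginal and $0/0=0$. For consistent marginals, the iterates converge to a distribution with these marginals (Csiszár, 1975). On a triangulated graph one sweep in a suitable order is enough (Lauritzen, 1996).

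Let $G$ be the cycle of Theorem 2, with $q$ and $L$ as there, and put $M=0.9P^++0.1P^-$. Its marginals are rational numbers with $O(L)$ bits. By Lemma 4, the iterates converge to $M$. Let $D$ denote Kullback–Leibler divergence with natural logarithms.

**Theorem 3** *(a) Let $R$ be a distribution proportional to a product of link potentials $\phi_U$, with $|\ln\phi_U|\le B$ on all admissible pairs. If $D(M\,\|\,R)<1/3$, then $B>2^L/(25n)$.*

*(b) Iterative proportional fitting needs $\Omega(2^L/L^3)$ steps to reach $D(M\,\|\,R_k)<1/3$. For $q\ge160000$, this is $2^{\Omega(nq^2)}$.*

*Proof:* (a) Put $\bar M=(P^++P^-)/2$, and let $H$ denote entropy. Exchanging $v$ and $v'$ in each flag maps $P^+$ to $P^-$, so these have equal entropy. Their supports are disjoint. Hence

$$H(\bar M)-H(M)=\ln2+0.1\ln0.1+0.9\ln0.9>0.368 .$$

Since $M-\bar M=0.4(P^+-P^-)$, the bound (1) shows that the expectations of $\ln R$ under $M$ and $\bar M$ differ by at most $0.8nB2^{-L}$. Therefore

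$$D(M\,\|\,R)\ge D(\bar M\,\|\,R)+H(\bar M)-H(M)-0.8nB2^{-L}>0.368-0.8nB2^{-L},$$

and (a) follows.

(b) Each admissible pair has $M$-probability at least $\mu=2^{-L-10}$. So every multiplier applied to an admissible pair is at least $\mu$.

To bound the multipliers from above, we bound $R_{k-1}(u)$ from below for an admissible pair $u$ on the link being visited. During the first two sweeps, every member of $T$ keeps probability at least $q^{-n}\mu^{2n}$, and hence so does $u$.

After the first sweep, only configurations with all links admissible have positive probability. For $k>2n$, the previous visit to the link gave $u$ probability at least $\mu$. Each of the $n-1$ intervening steps lost at most a factor $\mu$, so $R_{k-1}(u)\ge\mu^n$.

Thus each step changes a log-potential on admissible pairs by at most $\Lambda=n\ln q+2n\ln(1/\mu)$. By (a), we need $k\Lambda>2^L/(25n)$. Since $n=O(L)$ and $\ln q=O(L)$, we have $n\Lambda=O(L^3)$. ∎

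The construction also shows why the stability theorem of Straszak and Vishnoi gives no polynomial bound here. The *marginal polytope* of the cycle is the convex hull of the vectors of link indicators of all configurations.

**Corollary 2** *With $n,q,L$ as in Theorem 2, any description of the marginal polytope within its affine hull by inequalities with integer coefficients has a coefficient of absolute value greater than $2^L/(132n)$.*

*Proof:* By Lemma 3 and linear independence, $T$ spans a face which is a simplex. So the support of $P^+$ also spans a face. This face does not contain a flag of the cap with $\nu=-1$.

Some inequality is therefore tight on the support of $P^+$ and has positive slack at that flag. The slack is an integer, so the expected slack is zero under $P^+$ and at least $1/Z>1/66$ under $P^-$. By (1), the two expectations differ by at most $n2^{1-L}$ times the largest absolute coefficient. ∎

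For $n=4$, this is the polytope of local correlations for two parties with two settings each and $q$ outcomes (Fine, 1982). Its Bell inequalities therefore require integer coefficients of size $2^{\Omega(q^2)}$.

Some questions remain open. We have not optimized the constants, and the lower bounds say nothing about cycles with few states per variable. For long cycles, a factor $\log n$ separates the two bounds on the precision. For a fixed non-triangulated graph with largest clique size $\omega$, the precision lies between $\Omega(q^2)$ and $O(q^\omega)$. The upper end is attained by the graphs in Corollary 1(d), by the same argument with $q$-state variables, but we do not know the exponent for every graph containing triangles.
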